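# ON THE EFFICIENCY OF ONLINE LOCAL LEAST SQUARES SMOOTHING UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An online (ONLINE) local least squares smoother fixes the weight of each observation on arrival. We ask how closely it can follow the minimax linear (OFFLINE) estimator at a point when the covariates form an arbitrary bounded sequence. The weights may be any nonnegative deterministic functions of the covariates seen so far. Risk is the largest mean squared error over functions whose Taylor remainder at the point obeys a given bound. We prove that: (i) for local linear fitting with one covariate, a single rule keeps the relative efficiency above a universal constant; (ii) with $p\ge2$ covariates, the best efficiency that can be guaranteed asymptotically along every design is of exact order $1/(p\log n)$; (iii) for $p\geq 2$, the best guarantee that is uniform over designs of length at most $N$ is of order $1/N$, as for unweighted least squares; and (iv) for local constant fitting of a varying coefficient model with $q\ge2$ coefficients and distinct index values, the asymptotic order is $1/(q\log n)$.

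**Key words and phrases:** Design adaptivity, local linear estimation, lower bound, online updating estimation, varying coefficient model.

## 1. Introduction

Data that arrive as a fast stream are usually reduced to a few running sums and then discarded. For a linear model this loses nothing. For a kernel smoother it does, because the weight that an observation deserves depends on the observations that follow it. Adopting the terms of Kong and Xia (2019), we call an estimator ONLINE if its weights are fixed on arrival, and OFFLINE if they may be recomputed at each sample size.

For independent covariates with a smooth positive density, the loss is small. Hall and Patil (1994) and Mokkadem, Pelletier and Slaoui (2009) studied it for density estimation. Kong and Xia (2019) found that the relative efficiency of the ONLINE Nadaraya-Watson (N-W) estimator is 0.9432 in dimension one, has its minimum 0.9186 in dimension four, and tends to one as the dimension grows. They obtained the same values for the varying coefficient model, whatever the number of coefficients. Recursive local polynomial fitting was studied by Vilar-Fernández and Vilar-Fernández (1998), and by Gu and Lafferty (2012), who showed that it attains the optimal rate. Yang and Yao (2023) brought the efficiency close to one by keeping several sets of sums.

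One question remains from Kong and Xia (2019). Local linear fitting is valued for adapting to the design (Fan (1992)), but the bias of their ONLINE version depends on the design, and they obtained no general efficiency result for it. That particular bias term arises because each covariate is divided by its own bandwidth, so that linear functions are not fitted exactly. This is easily repaired. It is less clear whether any choice of kernels, bandwidths and updating weights makes the repaired estimator comparable with its OFFLINE counterpart on every design. The question matters for streams, whose covariates may drift, cluster, or arrive in a systematic order.

We answer it for all nonnegative weights that are deterministic functions of the current and past covariates, using the finite-sample minimax criterion of Sacks and Ylvisaker (1978). With one covariate, a suitable rule loses only a constant factor. With $p\ge2$ covariates, every rule loses a factor of order $p\log n$ infinitely often on some bounded design, even when the regression function is a fixed quadratic. A simple rule shows that this order is exact. The N-W estimator in a varying coefficient model with $q\ge2$ coefficients behaves in the same way, with $q$ in place of $p$, although our lower bound there uses less regular coefficient functions.

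The closest techniques come from streaming geometry. The acceptance test and determinant argument in our Theorem 1 are adapted from Cohen, Musco and Pachocki (2020) and, especially, Woodruff and Yasuda (2022). The latter also gave lower bounds on storage, and Makarychev, Manoj and Ovsiankin (2024) gave lower bounds for monotone ellipsoidal approximation of a convex hull. Those bounds concern the approximation of a norm or a convex body. Ours concern the error of an estimator, and allow the rule to remember all past covariates. Theorems 2–5 are, to our knowledge, new.

Section 2 sets up the comparison and gives a general guarantee. Sections 3 and 4 treat nonparametric regression and the varying coefficient model. Section 5 illustrates the source of the loss. All proofs are in the Supplementary Materials at the end.

## 2. Weighted Least Squares Estimation

Both of our models have the approximately linear form

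$$Y_i=\mathbf z_i^\top\boldsymbol\theta+r_i+\varepsilon_i,\qquad |r_i|\le\delta_i, \tag{2.1}$$

where $\mathbf z_i\in R^d$ and $\delta_i$ are known functions of the $i$th covariate, while $\boldsymbol\theta\in R^d$ and the $r_i$ are unknown. The target is $\theta_1$. Write $|\cdot|$ for the Euclidean norm and $\mathbf e_1,\mathbf e_2,\ldots$ for the coordinate vectors. We make two standing assumptions.

(A1) The errors $\varepsilon_i$ are independent, with mean zero and variance one.

(A2) The design is nonrandom, $|\mathbf z_i|^2\le2$, $0\le\delta_i\le1$, and $\mathbf z_1,\ldots,\mathbf z_d$ are linearly independent.

A linear estimator $\sum_{i\le n}a_iY_i$ has bounded mean squared error (MSE) only if $\sum a_i\mathbf z_i=\mathbf e_1$. Its largest MSE is then

$$R(\mathbf a)=\Big(\sum_{i\le n}|a_i|\delta_i\Big)^2+\sum_{i\le n}a_i^2 .$$

The OFFLINE risk is $R_n^*=\min\{R(\mathbf a):\sum a_i\mathbf z_i=\mathbf e_1\}$. The minimizer has the form

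$$a_i=\operatorname{sign}(\mathbf z_i^\top\mathbf u)\,(|\mathbf z_i^\top\mathbf u|-B\delta_i)_+$$

for some $\mathbf u$ and $B\ge0$ (Sacks and Ylvisaker (1978)). It is therefore itself a weighted least squares estimator with nonnegative weights, which are recomputed for each $n$.

### 2.1. ONLINE weighting rules

A *rule* gives observation $i$ a weight $w_i\ge0$ that is a deterministic function of the first $i$ covariates. To make the fit unique, we require $w_1,\ldots,w_d>0$. The ONLINE estimator is the first element of

$$\tilde{\boldsymbol\theta}_n=\mathbf G_n^{-1}\sum_{i\le n}w_i\mathbf z_iY_i,\qquad \mathbf G_n=\sum_{i\le n}w_i\mathbf z_i\mathbf z_i^\top . \tag{2.2}$$

Let $R_n$ be its largest MSE, and define its relative efficiency as $\mathrm{eff}_n=R_n^*/R_n$.

Apart from the convention on the first $d$ weights, this covers all nonnegative kernels with index-specific bandwidths or bandwidth matrices, including those computed from past covariates. It also covers the updating schemes of Kong and Xia (2019), in which both sums are multiplied by $1-\beta_n\in(0,1)$ at step $n$. Indeed, (2.2) is unchanged when all the weights are multiplied by a common factor.

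### 2.2. A guarantee for every design

Consider the rule with $w_1=\cdots=w_d=1$ and

$$w_i=1\{\mathbf z_i^\top\mathbf G_{i-1}^{-1}\mathbf z_i>\delta_i^2\},\qquad i>d. \tag{2.3}$$

It accepts an observation when the variance of the current fit at that point exceeds the squared bound on its bias. It stores only the two sums in (2.2).

**Theorem 1.** *Under* (A1) *and* (A2)*, rule* (2.3) *satisfies, for all $n\ge d$,*

$$\frac1{\mathrm{eff}_n}\le2\Big(1+d+\log_2\frac{\det\mathbf G_n}{\det\mathbf G_d}\Big).$$

*In particular, $\liminf_n\,(d\log n)\,\mathrm{eff}_n\ge1/3$ on every infinite design.*

## 3. Nonparametric Regression

Let $Y_i=m(\mathbf X_i)+\varepsilon_i$, and suppose that $m(\mathbf 0)$ is to be estimated. In this section a *design* is a sequence $\mathbf X_1,\mathbf X_2,\ldots$ in the unit ball of $R^p$ whose first $p+1$ points are affinely independent. The function $m$ ranges over the class

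$$|m(\mathbf x)-m(\mathbf 0)-\mathbf x^\top\nabla m(\mathbf 0)|\le|\mathbf x|^2,\qquad |\mathbf x|\le1. \tag{3.1}$$

Other fixed values of the radius, the error variance or the bound in (3.1) affect only the constants below.

This is (2.1) with $d=p+1$, $\mathbf z_i=(1,\mathbf X_i^\top)^\top$ and $\delta_i=|\mathbf X_i|^2$, and (2.2) gives the ONLINE local linear estimator $\tilde m_n$. Tied design points receive coefficients of the same sign in (2.2), and averaging over ties cannot increase the risk of a linear estimator. Hence $R_n$ is the largest MSE of $\tilde m_n$ over (3.1), and $R_n^*$ is the minimax linear risk over (3.1).

### 3.1. Local linear estimator with one covariate

For $p=1$, the logarithm in Theorem 1 can be removed by discounting the past at suitable times. Put $\Gamma=10^5$, and call the sets $\{x:t\le|x|<2t\}$, $t=1,1/2,1/4,\ldots$, *shells*. Start with $w_1=w_2=1$, a scale $\gamma=1$, and a zero counter for each shell. For $i>2$, proceed as follows.

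1. If $\gamma\,\mathbf z_i^\top\mathbf G_{i-1}^{-1}\mathbf z_i>X_i^4$, accept the observation with $w_i=\gamma$. Otherwise set $w_i=0$.
2. If it is accepted and $X_i^4>i^{-2}$, add $X_i^4$ to the counter of its shell.
3. If that counter has reached $\Gamma$, double $\gamma$ and reset all counters to zero.

Only $O(\log n)$ counters can be nonzero at time $n$.

**Theorem 2.** *Let $p=1$ and assume* (A1)*. There is a universal constant $c>0$ such that this rule has $\mathrm{eff}_n\ge c$ for every design and every $n\ge2$.*

Thus, with one covariate, ONLINE local linear fitting can be made design-adaptive up to a constant, in finite samples.

### 3.2. Local linear estimator with several covariates

Our main result is that no rule achieves this when $p\ge2$.

**Theorem 3.** *Let $p\ge2$ and assume* (A1)*. There is a universal constant $c>0$ with the following property. For every rule there is an infinite design on which $R_n^*\to0$ and, when $m(\mathbf x)=|\mathbf x|^2$,*

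$$E\{\tilde m_n-m(\mathbf 0)\}^2\ge c\,(p\log n)\,R_n^*\quad\text{for infinitely many }n. \tag{3.2}$$

*Consequently,*

$$\frac29\le\sup_{\text{rules}}\ \inf_{\text{designs}}\ \liminf_{n\to\infty}\ (p\log n)\,\mathrm{eff}_n\le\frac1c .$$

The left side of (3.2) is the error at one smooth function, whereas $R_n^*$ is a worst-case risk over all of (3.1). The loss therefore persists in every subclass of (3.1) containing $|\mathbf x|^2$, for example when the third derivatives are required to be bounded. It also grows with the dimension, in contrast with the efficiencies of Kong and Xia (2019) for regular random designs.

### 3.3. A uniform performance measurement

The bound in Theorem 1 involves the initial determinant $\det\mathbf G_d$, so it is not uniform over designs. Theorem 2 is uniform. The next result gives the best uniform guarantee for $p\ge2$.

**Theorem 4.** *Let $p\ge2$ and assume* (A1)*. There are a universal constant $C$ and a number $N_0(p)$ such that, for $N\ge N_0(p)$,*

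$$\frac1{N+1}\le\sup_{\text{rules}}\ \inf_{\text{designs}}\ \min_{p+1\le n\le N}\mathrm{eff}_n\le\frac CN .$$

*The guarantee on the left is met by $w_i\equiv1$.*

By this measurement, no ONLINE weighting improves in order on unweighted least squares. The proof uses nearly degenerate designs, on which $R_n^*$ is itself large, and a rapidly varying member of (3.1). The theorem shows that some dependence on the initial design is unavoidable in Theorem 1.

## 4. The Varying Coefficient Regression Model

Let $Y_i=\mathbf g(U_i)^\top\mathbf X_i+\varepsilon_i$ with $\mathbf X_i\in R^q$, and let the target be $g_1(0)$. Suppose that $|\mathbf g(u)-\mathbf g(0)|\le|u|$ for $|u|\le1$, with no other restriction on $\mathbf g$. A design is now a sequence $(U_i,\mathbf X_i)$ in which the $U_i\in[-1,1]$ are distinct, $|\mathbf X_i|\le1$, and $\mathbf X_1,\ldots,\mathbf X_q$ are linearly independent. No intercept is imposed.

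This is exactly (2.1) with $d=q$, $\mathbf z_i=\mathbf X_i$ and $\delta_i=|U_i||\mathbf X_i|$. With $w_i=K_{\tilde h_i}(U_i)$, (2.2) is the ONLINE N-W estimator in Section 4.1 of Kong and Xia (2019).

**Theorem 5.** *Let $q\ge2$ and assume* (A1)*. There is a universal constant $C$ such that*

$$\frac13\le\sup_{\text{rules}}\ \inf_{\text{designs}}\ \liminf_{n\to\infty}\ (q\log n)\,\mathrm{eff}_n\le C .$$

The number of coefficients, which does not affect the efficiency for regular random designs, thus enters linearly here. The case $q=2$ also shows that Theorem 2 is not explained by the fit having only two parameters. It relies on the relation between the regressor $(1,X)$ and the bias bound $X^2$.

## 5. An Illustration

A direct calculation shows the conflict that a rule faces. In (2.1) with $d=2$, let a block of type $\mathbf y$ consist of $|\mathbf y|^2$ observations with $\mathbf z_i=\mathbf y/|\mathbf y|$ and $r_i=\delta_i=1/|\mathbf y|$. Such a block measures $\mathbf y^\top\boldsymbol\theta$ with bias one and variance one.

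For an even integer $L$, take one block of type $(L,0)$ with weight one. Follow it by blocks of types $(1,\pm4^i)$, $i=1,\ldots,L^2/2$, with a common weight $w\in(0,1]$. Then $\log n\asymp L^2$ and

$$\mathbf G_n=\operatorname{diag}\{L^2(1+w),\,w\Sigma\},\qquad \Sigma=2\sum_i16^i .$$

The later blocks keep improving the estimate of $\theta_2$, but each adds bias to that of $\theta_1$. This bias totals $(1+wL)/\{L(1+w)\}$, while $R_n^*\le2/L^2$. Hence $1/\mathrm{eff}_n\ge(1+wL)^2/8$, which calls for a small $w$.

A small $w$ has its own cost. Put $\mathbf t=(1/L,(w\Sigma)^{-1/2})^\top$ and $\mathbf c=\mathbf G_n\mathbf t$. The ONLINE estimate of $\mathbf c^\top\boldsymbol\theta$ has bias $1+wL$, and a further block orthogonal to $\mathbf t$ cannot change it. If that block is long enough, OFFLINE can combine it with the block of type $(1,4^{L^2/2})$ to estimate $\mathbf c^\top\boldsymbol\theta$ with risk below $39w$. The ratio of the risks for this contrast is then at least $(1+wL)^2/(39w)\ge L/10$.

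The proofs repeat this construction against arbitrary weights, and then transfer the loss to the target. We have not optimized the constants, and those produced by the proofs of Theorems 2–5 are too crude for numerical use. The lower bounds do not cover randomized or response-dependent weights, or procedures that combine several sets of sums.

## Supplementary Materials

### S1. Proof of Theorem 1

Put $\mathbf u=\mathbf G_n^{-1}\mathbf e_1$ and $v=\mathbf e_1^\top\mathbf u$. The ONLINE coefficients are $w_i\mathbf z_i^\top\mathbf u$, and their squares sum to $v$. By the Cauchy-Schwarz inequality, $R_n\le v(1+\sum w_i\delta_i^2)$.

An accepted observation with $i>d$ multiplies the determinant by $1+\mathbf z_i^\top\mathbf G_{i-1}^{-1}\mathbf z_i>1+\delta_i^2\ge2^{\delta_i^2}$. Thus

$$\sum w_i\delta_i^2\le d+\log_2(\det\mathbf G_n/\det\mathbf G_d).$$

A rejected observation has $(\mathbf z_i^\top\mathbf u)^2\le\delta_i^2\,\mathbf u^\top\mathbf G_{i-1}\mathbf u\le\delta_i^2v$. If $\sum a_i\mathbf z_i=\mathbf e_1$, then separating accepted from rejected observations gives

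$$v=\sum a_i\mathbf z_i^\top\mathbf u\le\sqrt v\Big\{\Big(\sum a_i^2\Big)^{1/2}+\sum|a_i|\delta_i\Big\}\le\{2vR(\mathbf a)\}^{1/2}.$$

So $v\le2R_n^*$, which proves the first claim. The second follows from $\det\mathbf G_n\le(2n/d)^d$ and $(\log2)/2>1/3$. ∎

### S2. Proof of Theorem 2

Call a period during which $\gamma$ is constant a *stage*. For a linear function $\ell$, let $H_n(\ell)=\gamma^{-1}\sum_{i\le n}w_i\ell(X_i)^2$, where $\gamma$ is the scale of the stage under discussion. For any function $\varphi$, let

$$\Delta_n(\varphi)=\min_{\lambda\ge0}\Big\{\lambda^2+\sum_{i\le n}\big(|\varphi(X_i)|-\lambda X_i^2\big)_+^2\Big\}.$$

Then $\Delta_n^{1/2}$ is a seminorm that is monotone in $|\varphi|$, and $\Delta_n(x^2)\le1$. If $\sum a_i\mathbf z_i=\mathbf e_1$, then $\ell(0)=\sum a_i\ell(X_i)$, so the Cauchy-Schwarz inequality gives

$$\ell(0)^2\le R_n^*\,\Delta_n(\ell). \tag{S.1}$$

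Suppose observations $n'+1,\ldots,n$ belong to one stage. The rejected ones have $\ell(X_i)^2\le X_i^4H_n(\ell)$, and the accepted ones have $\sum\ell(X_i)^2\le H_n(\ell)$. Taking $\lambda$ to be the larger of $H_n(\ell)^{1/2}$ and the minimizer at time $n'$, we obtain

$$\Delta_n(\ell)\le\Delta_{n'}(\ell)+2H_n(\ell). \tag{S.2}$$

*Step 1: $\Delta_n\le8H_n$ on linear functions.* By (S.2), it suffices to show that $\Delta\le6H$ at the start of each stage. This holds at time 2. Suppose it holds for a stage that ends at time $n_2$, when the counter of the shell $\{t\le|x|<2t\}$ reaches $\Gamma$. Let $n_1<n_2$ be the time at which that counter first reaches $\Gamma/2$. Below, "counted" refers to this shell and this stage.

Write $\ell(x)=t^2(\ell_0+\ell_1x/t)$, and take traces and eigenvalues in the coordinates $(\ell_0,\ell_1)$. Let $\mu\le\Lambda$ be the eigenvalues of $H_{n_1}$, with unit eigenvectors $\ell_*$ and $\ell^*$. A counted point adds $t^4(1+X_i^2/t^2)$ to the trace, and this lies between $5X_i^4/16$ and $2X_i^4$. Hence $\Lambda\ge5\Gamma/64$. The acceptance of observation $n_2$ gives $X_{n_2}^4<2X_{n_2}^4/\mu$, so $\mu<2$.

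Add to $H_{n_1}$ only the counted points in $(n_1,n_2]$, and call the result $\bar H\le H_{n_2}$. The fourth powers of these points sum to a number in $[\Gamma/2-1,\Gamma/2+1]$, so the largest eigenvalue of $\bar H$ is at most $\Lambda+\Gamma+2\le14\Lambda$. When point $i$ is added, the matrix built so far is at most $H_{i-1}$. By the acceptance test, its determinant is therefore multiplied by at least $2^{X_i^4}$. It follows that

$$\lambda_{\min}(H_{n_2})\ge\lambda_{\min}(\bar H)\ge2^{\Gamma/2-1}\mu/14\ge32\mu. \tag{S.3}$$

By time $n_1$ at least $\Gamma/(32t^4)$ points have been counted. Since $H_{n_1}(\ell_*)<2$, one of them has $|\ell_*(X_i)|\le t^2/4$. The coordinates of $\ell_*$ thus satisfy $|\ell_1|\le|\ell_0|+1/4$, which for a unit vector forces $|\ell_0|\ge1/2$. Hence $|\ell_*(x)|\ge t^2/4$ for $|x|\le t/4$. Considering $|x|\le t/4$ and $|x|>t/4$ separately, we get

$$|\ell^*(x)|\le t^2(1+x^2/t^2)^{1/2}\le5|\ell_*(x)|+17x^2\quad\text{for all }x.$$

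Since $\Delta_{n_1}(\ell_*)\le8\mu<16$, this gives $\Delta_{n_1}(\ell^*)\le37^2$. For $\ell=\alpha\ell_*+\beta\ell^*$, (S.3) and $H_{n_2}\ge H_{n_1}$ now yield

$$\Delta_{n_1}(\ell)\le16\mu\alpha^2+2\cdot37^2\beta^2\le\tfrac12(32\mu\alpha^2+\Lambda\beta^2)\le H_{n_2}(\ell).$$

By (S.2), $\Delta_{n_2}\le3H_{n_2}$. Doubling $\gamma$ halves $H$, which completes the induction.

*Step 2: the risk.* Return to the original coordinates, and let $\ell(x)=b_0+b_1x$ with $(b_0,b_1)^\top=\gamma\mathbf G_n^{-1}\mathbf e_1$. Put $v=\ell(0)=H_n(\ell)$. By (S.1) and Step 1, $v\le8R_n^*$. The ONLINE coefficients are $(w_i/\gamma)\ell(X_i)$, and $w_i\le\gamma$, so the variance is at most $v$.

For $X_i\ne0$, put $\pi_i=w_iX_i^4/\gamma$ and $f_i=|\ell(X_i)|/X_i^2$. The largest bias is $\sum\pi_if_i$, and $\sum\pi_if_i^2\le v$. Summing geometrically over stages shows that the counted points of any one shell have $\sum\pi_i\le2(\Gamma+1)$. The uncounted points add at most $2+\sum_{i>2}i^{-2}<3$. So $\sum\pi_i\le3\Gamma$ in each shell.

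Let $f_0=(v/\Gamma)^{1/2}$. The terms with $f_i>f_0$ contribute at most $v/f_0$ to the bias.

For the other terms, put $M_t=|b_0|/t^2+|b_1|/t$, so that $M_{t/2}\ge2M_t$. On shell $t$ we have $f_i\le M_t$. We also have $f_i\ge M_t/10$, unless $t|b_1|/2<|b_0|<4t|b_1|$, which happens for at most three shells. Any other shell containing a point with $f_i\le f_0$ has $M_t\le10f_0$, and these values of $M_t$ sum to at most $20f_0$.

The bias is therefore at most $v/f_0+3\Gamma(3+20)f_0=70(\Gamma v)^{1/2}$. Hence $R_n\le8(1+4900\,\Gamma)R_n^*$. ∎

### S3. Two lemmas for the lower bounds

A *position* in $R^k$ is a list of entries $(\mathbf y_j,\omega_j,\xi_j)$, $j=1,\ldots,J$. Here $\mathbf y_j\in R^k$ and $\omega_j\ge0$ are nonrandom, $\xi_j$ is a square integrable random variable, and $\mathbf H=\sum\omega_j\mathbf y_j\mathbf y_j^\top$ is positive definite. An entry represents a measurement with regressor $\mathbf y_j$, weight $\omega_j$ and error $\xi_j$. With $\|\cdot\|_2$ denoting the root mean square, define

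$$\mathcal N(\mathbf t)=\Big\|\sum_j\omega_j(\mathbf y_j^\top\mathbf t)\xi_j\Big\|_2,\qquad \mathrm{err}(\mathbf c)=\mathbf c^\top\mathbf H^{-1}\sum_j\omega_j\mathbf y_j\xi_j,\qquad \|\mathbf c\|_{\rm on}=\|\mathrm{err}(\mathbf c)\|_2 .$$

Let $\mathcal K$ be the convex hull of the $\pm\mathbf y_j$, and let $\rho=\max_j|\mathbf y_j|$.

In a *move*, we name a vector $\mathbf y$ and an opponent appends an entry $(\mathbf y,\omega,\xi)$. The opponent is subject to two conditions.

(G1) The new error has $E\xi=1$ and $\|E(\xi\mid\xi_1,\ldots,\xi_J)\|_2\le9$.

(G2) In every position, including the initial one, $\mathbf t^\top\mathbf H\mathbf t\le2J^2\mathcal N(\mathbf t)\max_j|\mathbf y_j^\top\mathbf t|$ for all $\mathbf t$.

By the Cauchy-Schwarz inequality, (G2) holds if the $\xi_j$ are independent with variances at least $1/2$.

**Lemma 1.** *Let $k\ge2$, assume* (G1) *and* (G2)*, and let the initial position have length $J_0$ and radius $\rho_0$. There are a universal constant $C_0$ and a number $T_0(k,J_0)$ such that the following holds for $T\ge T_0$. In at most $C_0T$ moves, each naming a vector outside the current $\mathcal K$, we can reach a position in which $\rho\le\rho_0\exp(C_0T/k)$ and some $\mathbf c\in2\mathcal K$ has $\|\mathbf c\|_{\rm on}\ge\sqrt T$.*

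*Proof.* Define

$$V=\max_{\mathbf t^\top\mathbf H\mathbf t=1}\mathcal N(\mathbf t)^2,\qquad \kappa^2=\max_j\mathbf y_j^\top\mathbf H^{-1}\mathbf y_j,\qquad \Theta=V\kappa^2 .$$

Applying (G2) to a leading eigenvector of $\mathbf H$ gives

$$\Theta\ge(4J^4)^{-1},\qquad \lambda_{\max}(\mathbf H)^{1/2}\le2J^2\rho\sqrt V. \tag{S.4}$$

*Step 1: a phase that doubles $\Theta$.* Change coordinates by $\mathbf y\mapsto\mathbf H^{-1/2}\mathbf y$ and $\mathbf t\mapsto\mathbf H^{1/2}\mathbf t$, so that $\mathbf H$ is the identity at the start of the phase. This preserves $V$ and $\kappa$. Let $\mathbf u$ be a listed vector of length $\kappa$. Choose a unit vector $\mathbf a$ bisecting the smaller angle between the line through $\mathbf u$ and a leading eigenvector of the quadratic form $\mathcal N^2$. Then

$$(\mathbf u^\top\mathbf a)^2\ge\kappa^2/2,\qquad \mathcal N(\mathbf a)^2\ge V/2. \tag{S.5}$$

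Choose the sign of $\mathbf a$ so that $\sum\omega_j(\mathbf y_j^\top\mathbf a)\xi_j$ has nonnegative mean. Complete $\mathbf a$ to an orthonormal basis with $\mathbf f_1,\ldots,\mathbf f_{k-1}$. Put $\eta=1/(44\sqrt V)$ and $I=\lceil2\cdot10^6\,\Theta/(k-1)\rceil$. In order of increasing $i$, name the vectors

$$\mathbf y_{il}=\eta\,\mathbf a+32^i\kappa\,\mathbf f_l,\qquad i=1,\ldots,I,\quad l=1,\ldots,k-1 .$$

Each lies outside the current $\mathcal K$, as its $\mathbf f_l$ coordinate shows. Use primes for current values, and stop as soon as $\Theta'\ge2\Theta$. We show that this must happen.

Let $S$ be the total weight assigned so far in the phase, and put $\tau=\eta^2S$. Then $\mathbf a^\top\mathbf H'\mathbf a=1+\tau$. By (G1), taking the mean gives $\mathcal N'(\mathbf a)\ge\eta S$, and conditioning on the errors that precede the phase gives $\mathcal N'(\mathbf a)\ge\mathcal N(\mathbf a)-9\eta S$. Together these imply $\mathcal N'(\mathbf a)\ge\{\mathcal N(\mathbf a)+\eta S\}/11$. Hence

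$$V'\ge\frac{V(2^{-1/2}+44\tau)^2}{121(1+\tau)}\ge\frac V{242},\qquad \kappa'^2\ge\frac{(\mathbf u^\top\mathbf a)^2}{\mathbf a^\top\mathbf H'\mathbf a}\ge\frac{\kappa^2}{2(1+\tau)} .$$

It follows that $\Theta'\ge2\Theta$ if either $\tau\ge1$ or $\kappa'^2\ge484\kappa^2$.

Suppose that neither ever occurs. Just after $\mathbf y_{il}$ is appended, the Cauchy-Schwarz inequality gives $(\mathbf y_{il}^\top\mathbf f_l)^2\le\kappa'^2\,\mathbf f_l^\top\mathbf H'\mathbf f_l$. Writing $\omega_{il}$ for the weight of $\mathbf y_{il}$, we obtain

$$\kappa^2\sum_{h\le i}1024^{h-i}\omega_{hl}\ge\frac1{484}-\frac1{1024}.$$

Summing over $i$ and $l$ gives $\kappa^2S\ge I(k-1)/1000\ge2000\,\Theta$. But $\tau<1$ means that $\kappa^2S<1936\,\Theta$, a contradiction.

*Step 2: iteration.* Run phases until $\Theta\ge4T$. By (S.4) there are $O(\log T)$ phases; here and below, the implied constants depend only on $k$ and $J_0$. The starting values of $\Theta$ sum to at most $8T$. Hence the values of $I$ sum to at most $16\cdot10^6\,T/(k-1)+O(\log T)$, and the number of moves is at most $k-1$ times this sum.

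By (S.4), a vector named in a phase has length at most $2J^2\rho(1+32^I\sqrt\Theta)$ in the original coordinates, where $J$, $\rho$ and $\Theta$ are taken at the start of the phase. So each phase increases $\log\rho$ by at most $I\log32+O(\log T)$. The total increase is at most a universal multiple of $T/k$, plus $O(\log^2T)$.

*Step 3: the vector $\mathbf c$.* In the position reached, standardize $\mathbf H$ again and choose $\mathbf u$ and $\mathbf a$ as in (S.5). Put

$$\mathbf u_0=(4T/\Theta)^{1/2}\mathbf u\in\mathcal K,\qquad \mathbf c=(\mathbf u_0^\top\mathbf a)\mathbf a .$$

By (S.5), $\|\mathbf c\|_{\rm on}^2\ge T$. Name $\mathbf u_0-\mathbf c$, unless it already lies in $\mathcal K$. Now $\mathbf c\in2\mathcal K$. The named vector is orthogonal to $\mathbf a$, so neither $\mathbf H^{-1}\mathbf c$ nor $\mathrm{err}(\mathbf c)$ changes. By (S.4), its length in the original coordinates is at most $4J^2\rho\sqrt T$. The stated bounds follow for large $T$. ∎

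The second lemma transfers a large error in $\mathbf c$ to a prescribed target $\mathbf c_0$.

**Lemma 2.** *In any position, let $\sigma=\|\mathbf c_0\|_{\rm on}>0$, and write $\mathbf c=\mu\mathbf c_0+\mathbf b$ with $\mathbf b^\top\mathbf H^{-1}\mathbf c_0=0$. Let $F\ge40$, and suppose that $\max(|\mu|\sigma,\|\mathbf b\|_{\rm on})\ge F$, as is the case when $\|\mathbf c\|_{\rm on}\ge2F$. Then there is a vector $\mathbf y=\nu\mathbf c_0-\lambda\mathbf c$ with*

$$0<\lambda\le1,\qquad F\le|\nu|\sigma\le3F,\qquad \|\mathbf y\|_{\rm on}\le3F,$$

*such that appending any entry $(\mathbf y,\omega,\xi)$ with $\|E(\xi\mid\xi_1,\ldots,\xi_J)\|_2\le9$ leaves $\|\mathbf c_0\|_{\rm on}\ge\sigma/3$.*

*Proof.* Replace $\mathbf c$ by $\lambda\mathbf c$, with $\lambda$ chosen so that the maximum equals $F$. By the rank-one updating formula, the new error for $\mathbf c_0$ is

$$\mathrm{err}(\mathbf c_0-\zeta\mathbf y)+\zeta\xi,\qquad \zeta=\frac{\omega\,\mathbf y^\top\mathbf H^{-1}\mathbf c_0}{1+\omega\,\mathbf y^\top\mathbf H^{-1}\mathbf y}. \tag{S.6}$$

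If $|\mu|\sigma=F$, take $\nu=\mu$. Then $\mathbf y=-\mathbf b$ and $\zeta=0$, so the error is unchanged.

Otherwise $\|\mathbf b\|_{\rm on}=F$. Take $\eta=\pm\sigma/(2F)$, with the sign that makes $E\{\mathrm{err}(\mathbf c_0)\,\mathrm{err}(\eta\mathbf b)\}\ge0$, and let $\nu=\mu+1/\eta$. Then $\mathbf y=\mathbf c_0/\eta-\mathbf b$, and the bounds on $\nu$ and $\|\mathbf y\|_{\rm on}$ hold. Moreover, $\zeta=s\eta$ for some $s\in[0,1]$, so

$$\|\mathbf c_0-\zeta\mathbf y\|_{\rm on}^2=\|(1-s)\mathbf c_0+s\eta\mathbf b\|_{\rm on}^2\ge\sigma^2\{(1-s)^2+s^2/4\}\ge\sigma^2/5 .$$

Conditioning (S.6) on the earlier errors shows that its root mean square is at least $\sigma/\sqrt5-9\sigma/(2F)\ge\sigma/3$. ∎

In the applications the opponent is the rule. Since the rule is deterministic, the moves define a nonrandom design. We also write

$$\|\mathbf c\|_{\rm off}^2=\min\Big\{R(\mathbf a):\sum a_i\mathbf z_i=\mathbf c\Big\}.$$

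This defines a norm that can only decrease as observations are added, and $\|\mathbf e_1\|_{\rm off}^2=R_n^*$. Any estimator with $\sum a_i\mathbf z_i=\mathbf e_1$ has variance at least $1/n$, because $|z_{i1}|\le1$ in both models.

### S4. Proof of Theorem 3

Let $m(\mathbf x)=|\mathbf x|^2$. Realize a move $\mathbf y\in R^p$ with $|\mathbf y|\ge1$ by a block of $\lceil|\mathbf y|^4\rceil$ observations at $\mathbf y/|\mathbf y|^2$. Its entry has

$$\omega=|\mathbf y|^{-4}\sum_{\rm block}w_i,\qquad \xi=1+|\mathbf y|^2\bar\varepsilon,$$

where $\bar\varepsilon$ is the weighted mean of the errors in the block, or their ordinary mean if all its weights vanish. These $\xi$ are independent, with mean one and variance at least $1/2$. So (G1) and (G2) hold. As long as every observation is either in a block or at the origin,

$$\mathbf H=\sum_iw_i\mathbf X_i\mathbf X_i^\top,\qquad \sum_j\omega_j\mathbf y_j\xi_j=\sum_iw_i\mathbf X_i(r_i+\varepsilon_i). \tag{S.7}$$

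Begin with one observation at the origin and the blocks for $\sqrt p\,\mathbf e_1,\ldots,\sqrt p\,\mathbf e_p$, ordered so that the first $p+1$ points are affinely independent. Then $\mathcal K$ contains the unit ball, so all the moves of Lemma 1 can be realized.

Apply Lemma 1 with a large $T$ to obtain $\mathbf c$. Then add $\lceil\rho^4\rceil$ observations at the origin, and let $n$ be the sample size. Write $\bar Y_0$ for the mean of these responses, and $\bar Y_j$ for the ordinary mean of block $j$. The statistic $|\mathbf y_j|^2(\bar Y_j-\bar Y_0)$ estimates $\mathbf y_j^\top\nabla m(\mathbf 0)$ throughout (3.1) with bias at most one and variance at most two. With $\tilde{\mathbf c}=(0,\mathbf c^\top)^\top$, we therefore have

$$\|\tilde{\mathbf c}\|_{\rm off}\le2\sqrt3,\qquad \|\mathbf e_1\|_{\rm off}\le\rho^{-2}. \tag{S.8}$$

Now consider the position in $R^{p+1}$ with entries $(\mathbf z_i,w_i,r_i+\varepsilon_i)$, $i\le n$. In it, $\sigma=\|\mathbf e_1\|_{\rm on}$ is the root MSE of $\tilde m_n$. Write $\tilde{\mathbf c}=\mu\mathbf e_1+\mathbf b$ as in Lemma 2. The first coordinate of $\mathbf G_n^{-1}\mathbf b$ is zero, so by (S.7) its remaining coordinates are $\mathbf H^{-1}\mathbf c$. By (S.7) again, the error for $\mathbf b$ in this position equals the error for $\mathbf c$ in the block position. Thus $\|\mathbf b\|_{\rm on}\ge\sqrt T$, and Lemma 2 with $F=\sqrt T$ supplies $\nu$ and $\lambda$.

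If $|\nu|\le4\rho^2$, then $\sigma\ge\sqrt T/(4\rho^2)$. By (S.8), the MSE is already at least $TR_n^*/16$.

If $|\nu|>4\rho^2$, add $\lceil\nu^2\rceil$ observations at $\mathbf x_*=-\lambda\mathbf c/\nu$. Since $0<|\mathbf c|\le2\rho$, we have $0<|\mathbf x_*|^2<1/|\nu|<1$. Together these observations act as one entry with regressor $\nu\mathbf e_1-\lambda\tilde{\mathbf c}$. Its error is independent of the past and has mean $\nu|\mathbf x_*|^2\in[-1,1]$. By Lemma 2, the ONLINE root MSE remains at least $\sigma/3$.

On the other hand, the mean of the new responses gives $\|\nu\mathbf e_1-\lambda\tilde{\mathbf c}\|_{\rm off}\le\sqrt2$. Hence

$$\|\mathbf e_1\|_{\rm off}\le\frac{\sqrt2+2\sqrt3}{|\nu|}\le\frac{5\sigma}{\sqrt T}.$$

In both cases we have reached a sample size $n'$ at which the MSE is at least $TR_{n'}^*/225$. Since $\sigma^2\ge1/n$, we have $\nu^2\le9Tn$. Also $n=O(T\rho^4)$. For large $T$, therefore,

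$$\log n'\le4\log\rho+O(\log T)\le5C_0T/p .$$

This is (3.2) at $n'$, with $c=1/(1125\,C_0)$.

If $\mathbf x_*$ was used, bring the new group of observations there up to size $\lceil|\mathbf x_*|^{-4}\rceil$, so that it becomes a block. The construction can then be repeated from the resulting position with a larger $T$, and so on indefinitely. The design contains infinitely many observations at the origin, so $R_n^*\to0$.

The final display of the theorem follows from (3.2) and Theorem 1, because $p/\{3(p+1)\}\ge2/9$. ∎

### S5. Proof of Theorem 4

For $w_i\equiv1$, the Gauss-Markov theorem shows that the variance $v$ is at most $R_n^*$. The squared bias is at most $nv$. This proves the left inequality.

For the right inequality, fix a rule. Let $W_i=\sum_{h\le i}w_h$, and let a bar with subscript $i$ denote the weighted mean of the first $i$ terms. Start with $\mathbf X_1=3\mathbf e_1/4$ and $r_1=0$. Realize a move $\mathbf y\ne\mathbf 0$ by the single observation

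$$\mathbf X_i=\bar{\mathbf X}_{i-1}+s_i\mathbf y,\qquad s_i=r_i-\bar r_{i-1}.$$

Here $r_i$ is chosen with $1/8\le|r_i|\le1/4$ and $r_i\bar r_{i-1}\le0$, and so that $\mathbf X_i$ differs from all earlier points. Thus $1/8\le|s_i|\le1/2$. The entry has

$$\omega=s_i^2w_iW_{i-1}/W_i,\qquad \xi=1+(\varepsilon_i-\bar\varepsilon_{i-1})/s_i ,$$

which satisfies (G1) and has $\|\xi\|_2\le13$. For the moment, extend the rule arbitrarily to points outside the unit ball.

The usual updating identity for weighted covariances (West (1979)) states that, for any sequence $Z_i$,

$$\sum_{i\le n}w_i(\mathbf X_i-\bar{\mathbf X}_n)Z_i=\sum_{i=2}^n\frac{w_iW_{i-1}}{W_i}(\mathbf X_i-\bar{\mathbf X}_{i-1})(Z_i-\bar Z_{i-1}).$$

It gives

$$\mathbf H=\sum_iw_i(\mathbf X_i-\bar{\mathbf X}_n)(\mathbf X_i-\bar{\mathbf X}_n)^\top,\qquad \sum_j\omega_j\mathbf y_j\xi_j=\sum_iw_i(\mathbf X_i-\bar{\mathbf X}_n)(r_i+\varepsilon_i).$$

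So $\mathrm{err}(\mathbf c)$ is the error of the fitted slope in direction $\mathbf c$. Also $\mathcal N(\mathbf t)^2\ge\sum w_i^2\{\mathbf t^\top(\mathbf X_i-\bar{\mathbf X}_n)\}^2$, and the numbers $\mathbf t^\top\mathbf X_i$ have range at most $J\max_j|\mathbf y_j^\top\mathbf t|$. As $n=J+1$, (G2) follows from the Cauchy-Schwarz inequality.

Make the moves $\rho_0\mathbf e_1,\ldots,\rho_0\mathbf e_p$, which give $p+1$ affinely independent points. Then apply Lemma 1 with $T=N/(2C_0)$. For $N\ge N_0(p)$, this ends at a sample size $n<N$.

We keep $N$ fixed and take $\rho_0$ small. The bounds of Lemma 1 on $J$ and $\rho/\rho_0$ do not depend on $\rho_0$. All design points are within $J\rho$ of $\mathbf X_1$, and this distance tends to zero with $\rho_0$.

Put $\mathbf c_0=-\bar{\mathbf X}_n$ and $\sigma=\|\mathbf c_0\|_{\rm on}$. The coefficients $a_i$ of the fitted slope in direction $\mathbf c_0$ satisfy $\sum a_i(\mathbf X_i-\mathbf X_1)=\mathbf c_0$. Hence $\sigma\ge|\mathbf c_0|/(\sqrt n\,J\rho)\to\infty$ as $\rho_0\to0$.

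Apply Lemma 2 with $F=\sqrt T/2$, and make the move $\mathbf y$ that it supplies, unless $\mathbf y=\mathbf 0$. Both $\nu$ and $\mathbf y$ tend to zero with $\rho_0$. For small $\rho_0$, every design point thus has $1/2\le|\mathbf X_i|\le1$. The function with $m(\mathbf X_i)=r_i$ and $m=0$ elsewhere then belongs to (3.1).

The final weighted mean of the covariates is $-\mathbf c_0+\alpha\mathbf y$ with $|\alpha|\le1/2$. The error of the fitted intercept is therefore

$$\bar r+\bar\varepsilon+\mathrm{err}'(\mathbf c_0)-\alpha\,\mathrm{err}'(\mathbf y),$$

where the bars and primes refer to the final position. By (S.6), $\mathrm{err}'(\mathbf y)$ is a convex combination of $\mathrm{err}(\mathbf y)$ and $\xi$, so its root mean square is at most $3F$. For small $\rho_0$, the ONLINE root MSE is thus at least $\sigma/3-2-3F/2\ge\sigma/4$.

Finally, $\|\mathbf z_i\|_{\rm off}\le\sqrt2$ for all $i$. Each listed vector therefore has $\|(0,\mathbf y_j^\top)^\top\|_{\rm off}\le16\sqrt2<23$. Since $\nu\mathbf c_0\in3\mathcal K$ and $\mathbf e_1=(1,\bar{\mathbf X}_n^\top)^\top+(0,\mathbf c_0^\top)^\top$, we get, for small $\rho_0$,

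$$\|\mathbf e_1\|_{\rm off}\le\sqrt2+69/|\nu|\le70/|\nu|\le70\sigma/F .$$

The efficiency is at most $(280/F)^2$, which is a universal multiple of $1/N$. ∎

### S6. Proof of Theorem 5

The left inequality follows from Theorem 1.

For the right inequality, realize a move $\mathbf y\in R^q$ with $|\mathbf y|\ge2$ by a block of $\lceil|\mathbf y|^2\rceil$ observations. Give them $\mathbf X_i=\mathbf y/|\mathbf y|$ and distinct, previously unused values $U_i\in[1/|\mathbf y|,2/|\mathbf y|]$. Set $\mathbf g(U_i)=\mathbf X_i/|\mathbf y|$, and $\mathbf g=\mathbf 0$ away from the design. This $\mathbf g$ belongs to the class. With $\bar\varepsilon$ as in Section S4, the entry has

$$\omega=|\mathbf y|^{-2}\sum_{\rm block}w_i,\qquad \xi=1+|\mathbf y|\bar\varepsilon .$$

Then (G1) and (G2) hold, $\mathbf H=\mathbf G_n$, and $\|\mathbf e_1\|_{\rm on}$ is the ONLINE root MSE at $\mathbf g$. The block means give $\|\mathbf y_j\|_{\rm off}\le\sqrt5<3$.

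Start with the blocks for $2\sqrt q\,\mathbf e_1,\ldots,2\sqrt q\,\mathbf e_q$, placing one observation from each first. Then $\mathcal K$ contains the ball of radius two. Apply Lemma 1, let $n$ be the sample size reached, and apply Lemma 2 with $\mathbf c_0=\mathbf e_1$ and $F=\sqrt T/2$. Make the move it supplies, unless that vector already lies in $\mathcal K$.

The ONLINE root MSE is now at least $\sigma/3$. Since $\nu\mathbf e_1\in3\mathcal K$, we have $\|\mathbf e_1\|_{\rm off}\le9/|\nu|\le9\sigma/F$. At the final sample size $n'$, therefore, $\mathrm{eff}_{n'}\le54^2/T$.

Before the last move, $n\le2J\rho^2$ and $|\nu|\le3F\sqrt n$. Hence $\log n'\le2\log\rho+O(\log T)\le3C_0T/q$ for large $T$, and

$$(q\log n')\,\mathrm{eff}_{n'}\le3\cdot54^2\,C_0 .$$

Repeating the construction indefinitely, with increasing $T$, gives a design on which this holds infinitely often. ∎
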